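# Removable Sets of Directions for Approximation with Neural Networks in Variable Lebesgue Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation theorem of Capel and Ocáriz for unbounded exponents assumes that the constants belong to the variable Lebesgue space. We ask in which sets of directions this hypothesis may fail, in several variables, while shallow networks still approximate every compactly supported function. For exponents $p\ge2$ in the plane, a closed set of directions is removable in this sense if, and only if, it meets its antipodal set in length zero and contains no Beurling–Carleson set of positive length. We also obtain exact criteria for larger exponents and, for symmetric sets, for smaller ones. In higher dimensions, a symmetric set of finite length is removable for $p\geq 2$ exactly when it is purely unrectifiable.

## 1. Introduction

The approximation theory of neural networks began with the theorems of [Cy] and [HSW], according to which one hidden layer suffices to approximate continuous functions on a compact set. On the whole of $\mathbb R^d$, with $d\ge2$, a new difficulty appears: each neuron is constant along hyperplanes, so it cannot decay at infinity.

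The effect of this depends on the norm. Wang and Qu [WQ] showed that, for the usual activation functions, no nonzero shallow network belongs to $L^p(\mathbb R^d)$ when $p<\infty$, although networks are dense in $L^p(\mathbb R\times[0,1]^n)$ for $2\le p<\infty$. In contrast, every continuous function vanishing at infinity is a uniform limit of shallow networks (see Ito [It] and van Nuland [vN]). Weighted spaces are treated in [NS].

Variable Lebesgue spaces can combine both behaviors. Approximation in them was studied by Capel and Ocáriz [CO], and further density theorems appear in [INST]. For bounded exponents, [CO] proves the density of networks truncated to compact sets. For unbounded exponents, it studies the closure of untruncated networks in one variable, under the hypothesis $L^\infty\subset L^{p(\cdot)}$. Under that hypothesis, [vN] implies that compactly supported functions can be approximated in every dimension.

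The hypothesis requires the exponent to grow fast enough in every direction. Here we ask **in which sets of directions it can be dropped**. This is a problem of removable singularities, placed on the sphere at infinity. The earlier results show that the empty set is removable and that the whole sphere is not. We find that removable sets can have positive length, that the answer changes its nature at the exponent $2$, and that two opposite removable sets can have a non-removable union.

Several ingredients come from earlier work. Averaging neurons over many directions is an idea used in [vN], and the Fourier support of an annihilating functional is used in [WQ]. We reduce the planar problem to uniqueness questions in one variable, some of them involving frequencies of one sign only, and then apply theorems of Khrushchev [Kh] and of Kozma and Olevskii [KO]. See [LP] for recent work on such questions. The analytic cut-off function in our counterexamples is adapted from Limani and Malman [LM], who follow [HKZ, Lemma 7.11].

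Section 2 presents the results, and Section 3 collects the necessary background. Section 4 relates the failure of approximation to the existence of certain annihilating functions. The removable sets are determined in Section 5.

## 2. Main results

Throughout, $d\ge2$, and an *exponent* is a measurable function $p:\mathbb R^d\to[1,\infty)$ which is bounded on compact sets. We write $p_\infty$ for its essential lower limit at infinity and $L_c^{p(\cdot)}$ for the compactly supported elements of $L^{p(\cdot)}=L^{p(\cdot)}(\mathbb R^d)$. The space $H_\sigma$ consists of the shallow networks
$$g(x)=\sum_{j=1}^M\alpha_j\,\sigma(v_j\cdot x+b_j),\qquad v_j\in\mathbb R^d,\quad \alpha_j,b_j\in\mathbb R.$$
The activation function $\sigma$ is always admissible in the sense of Definition 3.1. The Heaviside function, the ReLU, the logistic sigmoid and the hyperbolic tangent are examples. We study the following property of *compact-support approximation* (CA):

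$$\boxed{\text{Every } f\in L_c^{p(\cdot)}\text{ is a limit of elements of }H_\sigma\text{ in the norm of }L^{p(\cdot)}(\mathbb R^d).}$$

Call $\omega\in S^{d-1}$ *singular* if no open cone containing $\omega$ has its indicator function in $L^{p(\cdot)}$. The singular directions form a closed set $Z(p)$, which is empty exactly when $L^\infty\subset L^{p(\cdot)}$. Every nonempty closed set $Z$ occurs: take $p(x)=2+\operatorname{dist}(x,\Gamma_Z)$, where $\Gamma_Z=\{s\omega:s\ge0,\ \omega\in Z\}$.

A closed set $Z\subset S^{d-1}$ is *removable* for a class of exponents if CA holds for every $p$ in the class with $Z(p)\subset Z$.

The *gaps* of a compact subset $K$ of the line or the circle are the bounded components $J$ of its complement. We call $K$ a *Beurling–Carleson set* if $\sum_J|J|\log(1/|J|)<\infty$. Our main result is Theorem 5.1.

**Theorem.** *A closed set $Z\subset S^1$ is removable for the exponents $p\ge2$ if, and only if, $|Z\cap(-Z)|=0$ and $Z$ contains no Beurling–Carleson set of positive length.*

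For larger exponents the antipodal condition disappears. The relevant quantity is then the Besicovitch–Taylor index
$$\operatorname{ind}K=\inf\Big\{\alpha>0:\sum_J|J|^\alpha<\infty\Big\}.$$
The next statement is Theorem 5.3. For $r=\infty$ it concerns the exponents tending to infinity, and $1/(r-1)$ means $0$.

**Theorem.** *Let $2<r\le\infty$. A closed set $Z\subset S^1$ is removable for the exponents with $p_\infty\ge r$ if, and only if, it contains no compact set of positive length and index at most $1/(r-1)$.*

Below $2$, sets of length zero can be non-removable. Theorem 5.4 gives the threshold in terms of Hausdorff dimension.

**Theorem.** *Let $1\le r<2$, and let $Z\subset S^1$ be closed with $\dim(Z\setminus(-Z))<1$. Then $Z$ is removable for the exponents with $p_\infty>r$ if, and only if, $\dim(Z\cap(-Z))\le r-1$.*

Finally, Theorem 5.5 treats higher dimensions.

**Theorem.** *Let $d\ge3$, and let $Z=-Z\subset S^{d-1}$ be closed with $\mathcal H^1(Z)<\infty$. Then $Z$ is removable for the exponents $p\ge2$ if, and only if, it is purely $1$-unrectifiable.*

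In every non-removable case we construct a Lipschitz exponent for which *no* nonzero compactly supported function can be approximated. The criteria concern all the exponents of a class at once, and do not decide CA for an individual exponent whose singular set is non-removable.

## 3. Preliminaries

We use $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ and call $\operatorname{supp}\widehat f$ the *spectrum* of $f$. The Hölder conjugate of $r$ is $r'$. The letters $c$ and $C$ denote positive constants.

### 3.1. Neural networks

**Definition 3.1.** A locally bounded measurable function $\sigma:\mathbb R\to\mathbb R$ is *admissible* if it is not a.e. equal to an affine function, and there are affine functions $a_\pm$ such that $\sigma(t)-a_\pm(t)=O(|t|^{-N})$ as $t\to\pm\infty$, for every $N$.

The function
$$\psi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$$
is then bounded and rapidly decreasing. It is not a.e. zero. Otherwise $\sigma-a_+$ would be affine along almost every progression $t+\mathbb Z$, and hence would vanish a.e.

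A network is a tempered distribution whose spectrum lies in the union of the lines $\mathbb Rv_j$.

### 3.2. Variable Lebesgue spaces

The space $L^{p(\cdot)}$ consists of the real measurable functions for which
$$\|f\|_{p(\cdot)}=\inf\Big\{\lambda>0:\int|f(x)/\lambda|^{p(x)}dx\le1\Big\}$$
is finite. If $p\ge r$ a.e. outside a ball $B$, the definition gives
$$\|f\|_{p(\cdot)}\le(1+|B|)\max\{\|f\|_r,\|f\|_\infty\}.\tag{1}$$
This always applies with $r=1$. By compactness, $\mathbf 1_\Lambda\in L^{p(\cdot)}$ for every closed cone $\Lambda$ disjoint from $Z(p)$. Since $p$ is bounded on each ball $B$, every continuous functional on $L^{p(\cdot)}(B)$ is given by integration against a function [CF, Theorem 2.80].

As in [CO], the *quotient norm* is $\|[f]\|_Q=\operatorname{dist}(f,L_c^{p(\cdot)})$.

**Remark 3.2.** Property CA is equivalent to the identity
$$\inf_g\|f-g\|_{p(\cdot)}=\inf_g\|[f-g]\|_Q\qquad\text{for every }f\in L^{p(\cdot)},$$
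where $g$ ranges over $H_\sigma\cap L^{p(\cdot)}$. Thus CA says that the approximability of a function depends only on its behavior at infinity, as it does in the main theorem of [CO].

### 3.3. Uniqueness sets

The Beurling–Carleson property and upper bounds for the index are preserved by bi-Lipschitz changes of variable and by intersection with a closed interval. A set of index less than $1$ is a Beurling–Carleson set.

**Lemma 3.3.** *Suppose that a compact set $K\subset\mathbb R$ of positive length is covered by two closed sets $F_1$ and $F_2$. Then one of them contains a compact set of positive length and index at most $\operatorname{ind}K$.*

*Proof.* If $|K\setminus F_1|>0$, intersect $K$ with a suitable closed interval disjoint from $F_1$. Otherwise take $K\cap F_1$. Its gaps are unions of gaps of $K$ up to null sets, and $t\mapsto t^\alpha$ is subadditive for $\alpha\le1$. ∎

The next two propositions are known.

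**Proposition 3.4.** *Let $u$ be a distribution on the circle, supported in a closed set $E$, with $\sum_{n<0}|n|\,|\widehat u(n)|^2<\infty$. Then $u=0$ in each of the following cases:*

1. *$u\in L^2$, and $E$ contains no Beurling–Carleson set of positive length.*
2. *$\dim E<1$.*

*Proof.* In case 1, Khrushchev's theorem ([Kh]; see also [HJ, Chapter II.3]) provides polynomials $P_k(z)$ which tend to $0$ uniformly on $E$ and to $1$ in the Bergman space $A^2$ of the disc. By hypothesis, $P\mapsto\int uP$ is continuous for the Bergman norm. Applying it to $z^mP_k$ gives $\widehat u(-m)=0$ for all $m\ge0$. So $u$ belongs to the Hardy space and vanishes on an arc, whence $u=0$.

Case 2 follows from [KO, Theorem 1]: if $0<\alpha<1$, a nonzero distribution with $\sum_{n<0}|n|^{\alpha-1}|\widehat u(n)|^2<\infty$ has support of dimension at least $\alpha$. ∎

By conjugation, the same holds with $n>0$ in place of $n<0$.

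**Proposition 3.5** ([AH, Sections 3.3 and 5.1]). *Let $1<r<\infty$ and $0<s<1/r$. The support of a nonzero element of the Bessel potential space $H^{-s,r'}(\mathbb R)$ has dimension at least $1-sr$.*

## 4. Approximation and duality

### 4.1. Annihilating functions

Consider the open set
$$U=\{v\in\mathbb R^d\setminus\{0\}:v^\perp\cap Z(p)=\emptyset\}.$$
For unbounded $p$, a functional on $L^{p(\cdot)}$ may have a part concentrated at infinity. The first step is to eliminate that part.

**Proposition 4.1.** *Suppose that $p_\infty>1$ and that CA fails. Then there is a nonzero real function $h$ with the following properties.*

1. *$h$ is integrable on every closed cone disjoint from $Z(p)$.*
2. *If $1<r<\infty$ and $p\ge r$ a.e. outside a ball, then $h\in L^1+L^{r'}$.*
3. *If $\widehat\phi\in C_c^\infty(\mathbb R\setminus\{0\})$, then $\int h(x)\phi(v\cdot x)\,dx=0$ for every $v\in U$. Locally in $v\in U$, the integrands have a common integrable majorant.*
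4. *$\widehat h$ vanishes on $U$.*

*Proof.* By the Hahn–Banach theorem, some functional $T$ of norm one vanishes on $H_\sigma\cap L^{p(\cdot)}$ but not on $L_c^{p(\cdot)}$. On $L_c^{p(\cdot)}$ it is represented by a locally integrable function $h\ne0$. Testing with $|f|\operatorname{sgn}(h)\mathbf 1_{B_R}$ and letting $R\to\infty$ gives
$$\int|hf|\le\|f\|_{p(\cdot)}\qquad\text{for all }f\in L^{p(\cdot)}.\tag{2}$$
This proves 1.

For 2, put $I_R=\int_{B_R}\min\{|h|,|h|^{r'}\}$. Applying (1) and (2) to $f=\min\{|h|,1\}^{r'-1}\mathbf 1_{B_R}$ yields $I_R\le C\max\{I_R^{1/r},1\}$. Hence $I_R$ is bounded in $R$, which proves 2.

Now fix $v_0\in U$. For small $\delta>0$, the cone $\Lambda=\{x:|v_0\cdot x|\le2\delta|x|\}$ misses $Z(p)$. If $|v-v_0|\le\delta$, then $|v\cdot x|\ge\delta|x|$ outside $\Lambda$. Therefore every bounded, rapidly decreasing $\phi$ satisfies
$$|\phi(v\cdot x)|\le C_\phi\big(\mathbf 1_\Lambda(x)+(1+|x|)^{-d-1}\big).\tag{3}$$
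The right-hand side belongs to $L^{p(\cdot)}$, so (2) provides the majorant in 3.

Fix $b\in\mathbb R$. The map $v\mapsto\psi(v\cdot x+b)$ is continuous into $L^1_{\rm loc}$ for $v\ne0$. By (3), the function $F(v)=\int h(x)\psi(v\cdot x+b)\,dx$ is therefore continuous at $v_0$.

For $N\ge d$, choose $v_1,\dots,v_N$ within $\delta/N$ of $v_0$, any $d$ of them linearly independent, and set
$$g(x)=\frac1N\sum_{j=1}^N\psi(v_j\cdot x+b)\in H_\sigma\cap L^{p(\cdot)}.$$
For some $c>0$ and every $x$, at most $d-1$ of the numbers $|v_j\cdot x|$ are smaller than $c|x|$. Hence $|g(x)|\le d\|\psi\|_\infty/N$ for large $|x|$. The part of $g$ outside $\Lambda$ has quotient norm zero, by (1) and (3). Since the functional $f\mapsto\int hf-Tf$ vanishes on $L_c^{p(\cdot)}$, we obtain
$$\Big|\frac1N\sum_{j=1}^NF(v_j)\Big|=\Big|\int hg-Tg\Big|\le2\|[g]\|_Q\le\frac{2d}{N}\|\psi\|_\infty\|\mathbf 1_\Lambda\|_{p(\cdot)}.$$
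Letting $N\to\infty$ gives $F(v_0)=0$.

The smooth function $\widehat\psi$ is nonzero at some point other than the origin. Using a partition of unity in frequency, any $\phi$ as in 3 is thus a finite sum of convolutions $\psi(a\,\cdot)*k$, with $a\ne0$ and $k$ a Schwartz function. Since $aU=U$, assertion 3 follows from Fubini's theorem, which (3) justifies.

Finally, if $\widehat\Phi\in C_c^\infty(U)$, polar coordinates give
$$\Phi(x)=\int_{S^{d-1}}\phi_\theta(\theta\cdot x)\,d\theta,\qquad \phi_\theta(t)=(2\pi)^{-d}\int_0^\infty\widehat\Phi(\rho\theta)e^{i\rho t}\rho^{d-1}d\rho.$$
The $\phi_\theta$ are bounded in the Schwartz space and vanish for $\theta$ outside a compact subset of $U$. By (3) and assertion 3, $\int h\Phi=0$. This proves 4. ∎

### 4.2. Negative results

In the opposite direction we need to annihilate every network in the space, including those whose individual neurons do not belong to it.

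**Definition 4.2.** Let $Y\subset S^{d-1}$ be closed. A nonzero bounded function $h:\mathbb R^d\to\mathbb C$ is an *obstruction along $Y$* if:

- its spectrum is a compact subset of $\bigcup_{\omega\in Y}\omega^\perp\setminus\{0\}$;
- it is integrable on $\{x:\operatorname{dist}(x,\Gamma_Y)>|x|^{1/3}\}$.

**Proposition 4.3.** *Let $h$ be an obstruction along $Y$, and assume one of the following:*

1. *$1<r<\infty$ and $h\in L^{r'}$.*
2. *$1<r\le\infty$ and $h\in L^q$ for every $q>r'$.*

*Then CA fails for a Lipschitz exponent $p$ with $Z(p)\subset Y$, which satisfies $p\ge r$ in case 1 and $p_\infty\ge r$ in case 2. More precisely, if $f\in L_c^{p(\cdot)}$ is a limit of networks, then $\widehat f$ vanishes on the spectrum of $h$.*

*Proof.* Normalize so that $|h|\le1$, and define
$$A=\{x:\operatorname{dist}(x,\Gamma_Y)\le|x|^{1/2}\},\qquad p(x)=P(|x|)+\operatorname{dist}(x,A).$$
In case 1, take $P=r$. In case 2, choose $1<r_1<r_2<\cdots$ tending to $r$, and radii such that
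$$R_{n+1}\ge R_n+r_{n+1},\qquad\log\log R_n\ge r_{n+1},\qquad\int_{|x|\ge R_n/2}|h|^{r_{n+1}'}\le2^{-n}.$$
Let $P=r_1$ on $[0,R_1]$, set $P(R_n)=r_n$, and interpolate linearly.

In both cases $p$ is Lipschitz, and $P(s)\le\log\log s$ for large $s$. Also $p$ grows linearly on a cone around each direction outside $Y$, so $Z(p)\subset Y$.

Every translate $h_y=h(\cdot+y)$ is integrable outside $A$, and the choice of $P$ gives $\int_A|h_y|^{p'(x)}dx<\infty$. Thus $\int|h_y|^{p'(x)}dx<\infty$. By Young's inequality, integration against $h_y$ is continuous on $L^{p(\cdot)}$.

Let $g\in H_\sigma\cap L^{p(\cdot)}$ and $\omega\in Y$. We claim that the spectrum of $g$ meets $\omega^\perp$ at most at the origin. Write $g=g_0+g_1$, where $g_0$ collects the neurons with $v_j\cdot\omega=0$. By admissibility, there is an affine function $a$ on $\mathbb R^d$ such that
$$g(z+s\omega)=g_0(z)+a(z+s\omega)+o(1)\qquad(s\to+\infty),\tag{4}$$
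uniformly for $z$ in bounded subsets of $\omega^\perp$.

Let $B\subset\omega^\perp$ be bounded and of positive $(d-1)$-dimensional measure. For large $s_0$, the half-cylinder $\{z+s\omega:z\in B,\ s>s_0\}$ lies in $A$. There $p(x)\le\log\log|x|$, so $\int\lambda^{-p(x)}dx$ diverges on it for every $\lambda>0$. Consequently $|g|$ cannot be bounded below by a positive constant on any such half-cylinder.

In (4), this forces first that $a$ is constant in the direction $\omega$, and then that $g_0+a=0$ a.e. Hence $g=g_1-a$, which proves the claim.

It follows that the spectrum of $g$, a closed symmetric set, is at positive distance from the spectrum of $h_y$. Take a Schwartz function $\eta$ with compact spectrum and $\eta(0)=1$. For small $\varepsilon$, the Schwartz function $h_y\,\eta(\varepsilon\,\cdot)$ has spectrum disjoint from that of $g$. By dominated convergence,
$$\int gh_y=\lim_{\varepsilon\to0}\int g(x)h_y(x)\eta(\varepsilon x)\,dx=0.$$

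If $f\in L_c^{p(\cdot)}$ is a limit of networks, then $\int fh_y=0$ for every $y$. Thus $\overline{\widehat f}\;\widehat h=0$, and $\widehat f$ vanishes on the spectrum of $h$. This is false for the indicator of a sufficiently small ball, so CA fails. ∎

### 4.3. Reduction to one variable

In this subsection $d=2$. The direction $\omega_t=(-t,1)/\sqrt{1+t^2}$ is orthogonal to $(1,t)$. For a closed set $Z\subset S^1$, put
$$Z_\pm=\{t\in\mathbb R:\pm\omega_t\in Z\}.$$
The parametrization is locally bi-Lipschitz, and $Z_+\cap Z_-$ corresponds to $Z\cap(-Z)$.

Given $\phi$ with $\widehat\phi\in C_c^\infty(0,\infty)$, define
$$\mathcal R_kf(t)=\int_{D_k}f(x)\phi(x_1+tx_2)\,dx,\qquad\mathcal R_k^*f(t)=\sup_{|s-t|\le2^{-k}}|\mathcal R_kf(s)|,$$
where $D_0=\{|x_2|<1\}$ and $D_k=\{2^{k-1}\le|x_2|<2^k\}$ for $k\ge1$.

**Lemma 4.4.** *For $k\ge1$ and $1\le q<\infty$,*
$$\|\mathcal R_k^*f\|_q\le C\,2^{k(1-2/q)}\|f\|_{L^q(D_k)},\qquad\|\mathcal R_k^*f\|_q\le C\,2^{-k/q}\|f\|_{L^1(D_k)}.\tag{5}$$
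*In particular, $\|\mathcal R_k^*f\|_q=O(2^{k(1-2/q)})$ for $f\in L^1+L^q$. If such an $f$ vanishes outside $\{\pm x_2>0\}$, the spectrum of $\mathcal R_kf$ lies in $\pm[c2^k,C2^k]$.*

*Proof.* With $\phi^*(y)=\sup_{|z|\le1}|\phi(y+z)|$, we have $\mathcal R_k^*f(t)\le\int_{D_k}|f(x)|\phi^*(x_1+tx_2)\,dx$. The integral of this kernel is $O(2^k)$ in $x\in D_k$ and $O(2^{-k})$ in $t$. Schur's test gives the first estimate, and Minkowski's inequality gives the second. The last assertion holds because $t\mapsto\phi(x_1+tx_2)$ has spectrum $x_2\operatorname{supp}\widehat\phi$. ∎

The next result shows that each of two opposite directions controls the frequencies of one sign.

**Proposition 4.5.** *Suppose that $p_\infty>1$, $Z(p)\subset Z$ and CA fails, and let $h$ be given by Proposition 4.1. After a rotation of the plane, $\phi$ can be chosen so that the smooth functions $u_k=\mathcal R_kh$ have the following properties.*

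1. *The series $\sum_{k\ge0}u_k$ converges to a nonzero distribution $u$. It converges locally uniformly to $0$ outside $Z_+\cup Z_-$.*
2. *Let $\chi$ be smooth and supported in a compact interval $I$ with $|I|<2\pi$. If $I\cap Z_-=\emptyset$, then $\sum_{n<0}|n|\,|\widehat{\chi u}(n)|^2<\infty$. If $I\cap Z_+=\emptyset$, the same holds for the sum over $n>0$.*

*Proof.* For $\chi\in C_c^\infty(\mathbb R)$, the function $\Phi(x)=\int\phi(x_1+tx_2)\chi(t)\,dt$ satisfies
$$\widehat\Phi(\xi)=2\pi\,\xi_1^{-1}\,\widehat\phi(\xi_1)\,\chi(\xi_2/\xi_1).$$
It is therefore a Schwartz function, and $\sum_k\int u_k\chi=\int h\Phi$. This defines $u$.

As $\phi$ and $\chi$ vary, the functions $\widehat\Phi$ span a dense subspace of $C_c^\infty(\{\xi_1>0\})$. The spectrum of $h$ is symmetric, and it is not contained in $\{0\}$ because $h$ is not a polynomial. After a rotation it meets $\{\xi_1\ne0\}$, so $u\ne0$ for some $\phi$. The rest of 1 is assertion 3 of Proposition 4.1 with $v=(1,t)$.

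For 2, assume that $I\cap Z_-=\emptyset$; the other case is symmetric. Choose a closed cone $\Lambda$ in the lower half-plane which misses $Z$ and contains $\{-\omega_t:t\in I\}$ in its interior. Split $h$ into its parts on the upper half-plane, on $\Lambda$, and on the remainder. Their contributions to $u-u_0$ are as follows.

- The first is a tempered distribution with spectrum in $[0,\infty)$, by Lemma 4.4. After multiplication by $\chi$, its Fourier transform decreases rapidly at $-\infty$.
- The second belongs to the Sobolev space $H^{1/2}(\mathbb R)$, since Lemma 4.4 and Proposition 4.1 give
$$\sum_{k\ge1}\|\mathcal R_k(h\mathbf 1_\Lambda)\|_{H^{1/2}}\le C\sum_{k\ge1}\|h\|_{L^1(\Lambda\cap D_k)}<\infty.$$
- The third is smooth on $I$, since $|x_1+tx_2|\ge c|x|$ on the remainder when $t\in I$.

As $u_0$ is smooth, assertion 2 follows. ∎

We now pass from one variable back to the plane. Fix $\gamma\ne0$ with $\widehat\gamma\in C_c^\infty(-2,-1)$. For a nonzero complex measure $\mu$ on a compact set $K\subset\mathbb R$, put
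$$h_\mu(x)=\int\gamma(x_1+tx_2)\,d\mu(t),\qquad Y_K=\{\omega_t:t\in K\}.$$
Note that $\|h_\mu(\cdot,x_2)\|_1\le C$ for all $x_2$.

**Lemma 4.6.** *The function $h_\mu$ is an obstruction along $Y_K\cup(-Y_K)$. If it is integrable on $\{x_2<0\}$, it is an obstruction along $Y_K$. If $\mu$ has a bounded density, then $h_\mu\in L^2$.*

*Proof.* Up to a constant factor, $\widehat h_\mu$ is the image of $\widehat\gamma(\rho)\,d\rho\,d\mu(t)$ under the injective map $(\rho,t)\mapsto\rho(1,t)$. This shows that $h_\mu\neq0$, locates its spectrum and proves the last assertion.

Since $|x_1+tx_2|\ge\operatorname{dist}(x,\mathbb R\omega_t)$, the function $h_\mu$ decreases faster than any power of the distance to $\Gamma_{Y_K}\cup(-\Gamma_{Y_K})$. This gives the first assertion. The second follows because $\operatorname{dist}(x,-\Gamma_{Y_K})\ge c|x|$ for $x_2\ge0$. ∎

**Proposition 4.7.** *Let $K\subset\mathbb R$ be a Beurling–Carleson set of positive length. There is an obstruction along $Y_K$ which belongs to $L^2$, and to $L^q$ for every $q>1+\operatorname{ind}K$.*

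*Proof.* Write $\delta(t)=\operatorname{dist}(t,K)$. Decompose $\mathbb R\setminus K$ into dyadic Whitney intervals $W$, with centers $c_W$ and lengths $\ell_W$ satisfying $\ell_W\le\operatorname{dist}(W,K)\le4\ell_W$. We keep only those with $\ell_W<1$. Each component of $\mathbb R\setminus K$ contains a bounded number of intervals of each length. Hence
$$\sum_W\ell_W^\alpha\log(1/\ell_W)<\infty\qquad\text{for }\alpha=1\text{ and for }\alpha>\operatorname{ind}K.\tag{6}$$

*The cut-off function.* Following [LM], define on the upper half-plane
$$\Theta(z)=10\sum_W\log(1/\ell_W)\frac{i\ell_W}{z-c_W+i\ell_W},\qquad G=e^{-\Theta}.$$
Every term has positive real part. So $G$ is analytic, $|G|\le1$, and its boundary values are nonzero a.e.

For real $t$ we have $|t-c_W+i\ell_W|\ge\delta(t)/6$. Thus $\Theta$ extends analytically across $\mathbb R\setminus K$, with $|\Theta^{(j)}|\le C_j\delta^{-j-1}$ there. On $W$, the corresponding fraction has real part at least $4/5$, so $|G|\le\ell_W^8\le\delta^8$. It follows that
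$$|G^{(j)}|\le C\delta^{8-2j}\qquad\text{where }0<\delta<1,\quad j=0,1,2.$$
Therefore $G\mathbf 1_{\mathbb R\setminus K}$ is of class $C^2$, with bounded derivatives up to order two.

Set $G_1(t)=(t+i)^{-2}G(t)$, $m=G_1\mathbf 1_K$ and $V=G_1-m$. Then $V\in W^{2,1}(\mathbb R)$, and $G_1$ is an integrable function with spectrum in $[0,\infty)$. Let $h=h_\mu$, where $d\mu=m\,dt\ne0$.

*The lower half-plane.* If $x_2<0$, then $\int\gamma(x_1+tx_2)G_1(t)\,dt=0$, since this integral involves only negative frequencies of $G_1$. Let $\gamma_2$ be the Schwartz function with $\gamma_2''=\gamma$. Integrating by parts twice,
$$h(x)=-x_2^{-2}\int\gamma_2(x_1+tx_2)V''(t)\,dt.$$
Hence $\|h(\cdot,x_2)\|_1\le C\min\{1,x_2^{-2}\}$ for $x_2<0$. By Lemma 4.6, $h$ is an obstruction along $Y_K$ and belongs to $L^2$. As $h$ is bounded, this finishes the proof when $\operatorname{ind}K=1$.

*Integrability below $2$.* Let $\operatorname{ind}K<\alpha<1$ and $a=(1-\alpha)/2$. From $|t+i\ell|\ge\ell^a|t|^{1-a}$ we get
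$$\int\frac{\ell\,|\tau|\,dt}{|t+i\ell|\,|t+\tau+i\ell|}\le C\ell^\alpha|\tau|^{1-\alpha}.$$
Summing with (6) gives $\|\Theta(\cdot+\tau+iy)-\Theta(\cdot+iy)\|_1\le C|\tau|^{1-\alpha}$, uniformly in $y>0$. The function $e^{-z}$ is $1$-Lipschitz on $\operatorname{Re}z\ge0$, so Fatou's lemma gives the same estimate for the boundary values of $G$. Since $m=G_1-V$,
$$\|m(\cdot+\tau)-m\|_1\le C|\tau|^{1-\alpha}.$$

Now write
$$h(x)=\frac1{|x_2|}\int\gamma(y)\,m\Big(\frac{y-x_1}{x_2}\Big)dy.$$
This shows that $|h(x)|\le C/|x_2|$. Since $\int\gamma=0$, it also shows that
$$\|h(\cdot,x_2)\|_1\le\int|\gamma(y)|\,\|m(\cdot+y/x_2)-m\|_1\,dy\le C|x_2|^{\alpha-1}.$$
Thus $\int|h(x)|^qdx_1\le C\min\{1,|x_2|^{\alpha-q}\}$, and $h\in L^q$ for $q>1+\alpha$. ∎

## 5. Removable sets in variable Lebesgue spaces

We first treat the plane, according to the size of the exponent, and then higher dimensions. All the statements are invariant under rotations.

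### 5.1. Case I: The critical exponent

**Theorem 5.1.** *For a closed set $Z\subset S^1$, the following are equivalent:*

1. *$Z$ is removable for the exponents $p\ge2$.*
2. *$|Z\cap(-Z)|=0$, and $Z$ contains no Beurling–Carleson set of positive length.*

*Proof.* First we show $2\Rightarrow1$. Suppose that CA fails for some $p\ge2$ with $Z(p)\subset Z$. Take $h\in L^1+L^2$ and $u=\sum u_k$ as in Proposition 4.5. By (5), $\sum_{k\ge1}\|u_k\|_2^2<\infty$. The spectra of these functions have bounded overlap, so $u\in L^2_{\rm loc}$.

Let $\chi$ be a smooth function supported in a short compact interval $I$ disjoint from $Z_-$. Then $\chi u$ is supported in $Z_+\cap I$, which contains no Beurling–Carleson set of positive length. Regard $\chi u$ as a function on $\mathbb R/2\pi\mathbb Z$. Propositions 4.5 and 3.4 give $\chi u=0$.

Hence $u$ vanishes outside $Z_-$, and likewise outside $Z_+$. Its support lies in the null set $Z_+\cap Z_-$, which is impossible for a nonzero locally integrable function.

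Now we show $1\Rightarrow2$. If $|Z\cap(-Z)|>0$, choose a compact set $K\subset Z_+\cap Z_-$ of positive length and apply Lemma 4.6 to $d\mu=\mathbf 1_K\,dt$. If $Z$ contains a Beurling–Carleson set of positive length, then after a rotation so does $Z_+$, and Proposition 4.7 applies. In both cases we obtain a square integrable obstruction along a closed subset of $Z$. By Proposition 4.3 with $r=2$, the set $Z$ is not removable. ∎

**Example 5.2.** Start with a closed arc of length less than $\pi$. At step $k\ge1$, remove from each of the $2^{k-1}$ remaining arcs a central open arc of length $\varepsilon2^{-k}k^{-2}$, with $\varepsilon$ small. The resulting Cantor set $Z$ can have length arbitrarily close to $\pi$.

Let $K\subset Z$ be compact and of positive length. At step $k$, at least $c2^k$ arcs meet $K$. For large $k$, their central gaps contribute at least $c/k$ to the integral of $\log^+(1/\operatorname{dist}(\cdot,K))$ over the complement of $K$. This integral diverges, so $K$ is not a Beurling–Carleson set.

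Therefore $Z$ and $-Z$ are disjoint sets, each removable for $p\ge2$, whose union is not removable. In particular, CA holds for $p(x)=2+\operatorname{dist}(x,\Gamma_Z)$, although this exponent equals $2$ on nearly half of every disc centered at the origin.

### 5.2. Case II: Larger exponents

**Theorem 5.3.** *Let $2<r\le\infty$. A closed set $Z\subset S^1$ is removable for the exponents with $p_\infty\ge r$ if, and only if, it contains no compact set of positive length and index at most $1/(r-1)$.*

*Proof.* Note that $1/(r-1)=r'-1<1$. If $Z$ contains such a set, then after a rotation so does $Z_+$. Proposition 4.7 gives an obstruction which belongs to $L^q$ for all $q>r'$. By Proposition 4.3, $Z$ is not removable.

Conversely, suppose that CA fails for some $p$ with $p_\infty\ge r$ and $Z(p)\subset Z$. Take $h$ and $u=\sum u_k$ as in Proposition 4.5. For each $q\in(r',2)$ we have $h\in L^1+L^q$, and hence
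$$\|\mathcal R_k^*h\|_q^q\le C_q\,2^{k(q-2)}\qquad(k\ge1).\tag{7}$$
In particular, $\sum u_k$ converges in $L^1_{\rm loc}$.

For $k\geq1$, choose a maximal $2^{-k}$-separated subset of $\{|u_k|>k^{-2}\}$, and let $N_k$ be its cardinality. The open intervals of length $2^{-k}$ centered at its points are disjoint, and $\mathcal R_k^*h>k^{-2}$ on them. By (7), $N_k\le C_qk^42^{k(q-1)}$. Since $q$ can be taken arbitrarily close to $r'$,
$$\sum_kN_k2^{-k\alpha}<\infty\qquad\text{for every }\alpha>r'-1.\tag{8}$$
Let $O_k$ be the union of the open intervals of radius $2^{-k}$ with the same centers. Then $|u_k|\le k^{-2}$ outside $O_k$, and $\sum|O_k|<\infty$.

As $u\ne0$, there are $\delta>0$ and a bounded open interval in which $|u|>2\delta$ on a set of measure greater than $2\delta$. Fix $n$ so large that
$$\sum_{k>n}k^{-2}<\delta,\qquad\sum_{k>n}|O_k|<\delta,$$
and the open set $\{|u_0+\dots+u_n|>\delta\}$ has measure greater than $\delta$. That set then contains a compact interval $I$ for which
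$$K=I\setminus\bigcup_{k>n}O_k$$
has positive length.

At every point of $K$, the series $\sum u_k$ converges to a nonzero number. By Proposition 4.5, $K\subset Z_+\cup Z_-$. Each gap of $K$ is a union of some of the intervals forming the sets $O_k$, so (8) and subadditivity give $\operatorname{ind}K\le r'-1$. Lemma 3.3 now provides the required subset of $Z$. ∎

### 5.3. Case III: Smaller exponents

**Theorem 5.4.** *Let $1\le r<2$, and let $Z\subset S^1$ be closed with $\dim(Z\setminus(-Z))<1$. Then $Z$ is removable for the exponents with $p_\infty>r$ if, and only if, $\dim(Z\cap(-Z))\le r-1$.*

*Proof.* Suppose that CA fails for some $p$ with $p_\infty>r$ and $Z(p)\subset Z$. Choose $r<r_1<\min\{2,p_\infty\}$, and take $u$ from Proposition 4.5. As in the proof of Theorem 5.1, now using case 2 of Proposition 3.4, we find $\operatorname{supp}u\subset Z_+\cap Z_-$.

By Lemma 4.4, for $k\geq1$ we have $\|u_k\|_{r_1'}\le C2^{k(2/r_1-1)}$, and the frequencies of $u_k$ have size comparable to $2^k$. Thus $u$ belongs locally to $H^{-s,r_1'}$ for every $s>2/r_1-1$. Proposition 3.5 gives
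$$\dim(Z_+\cap Z_-)\ge r_1-1>r-1.$$

Conversely, let $r-1<\alpha<\dim(Z\cap(-Z))$. By Frostman's lemma [Ma, Theorem 8.8], some compact subset of $Z_+\cap Z_-$ carries a probability measure with $\mu(I)\le C|I|^\alpha$ for all intervals $I$. Then $|h_\mu(x)|\le C(1+|x_2|)^{-\alpha}$, so
$$\int|h_\mu|^q\le C\int(1+|x_2|)^{-\alpha(q-1)}dx_2.$$
This is finite for $q=r_1'$ whenever $r<r_1<1+\alpha$. Lemma 4.6 and Proposition 4.3 yield an exponent $p\ge r_1$ with $Z(p)\subset Z$ for which CA fails. ∎

The theorem covers all symmetric sets and all sets of dimension less than one. We do not have a criterion in this range when $\dim(Z\setminus(-Z))=1$.

### 5.4. Case IV: Higher dimensions

A set is *purely $1$-unrectifiable* if it meets every $C^1$ curve in $\mathcal H^1$-measure zero. The Besicovitch–Federer theorem [Ma, Theorem 18.1] states that a compact set of this kind with finite length projects onto a null set in almost every line.

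**Theorem 5.5.** *Let $d\ge3$, and let $Z=-Z\subset S^{d-1}$ be closed with $\mathcal H^1(Z)<\infty$. Then $Z$ is removable for the exponents $p\ge2$ if, and only if, it is purely $1$-unrectifiable.*

*Proof.* Assume that $Z$ is purely unrectifiable. Write it as a finite union of compact pieces, each contained in an open hemisphere. After a rotation, a piece consists of the directions of the vectors $(z,1)$ with $z\in Z'$, where $Z'\subset\mathbb R^{d-1}$ is compact, purely unrectifiable and of finite length.

A vector $(v',v_d)$ is orthogonal to one of these directions exactly when $-v_d\in\{v'\cdot z:z\in Z'\}$. This set is null for almost every $v'$. By Fubini's theorem, the open set $U$ has full measure whenever $Z(p)\subset Z$.

If CA failed for such an exponent $p\ge2$, Proposition 4.1 would give a nonzero $h\in L^1+L^2$ with $\widehat h=0$ on $U$. This is impossible, because $\widehat h$ is a locally integrable function.

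Assume now that $Z$ is not purely unrectifiable. There is a regular $C^1$ curve $\zeta:I\to S^{d-1}$, with $I$ a compact interval, such that $K=\zeta^{-1}(Z)$ has a density point $t_0$. The nonzero vector $\xi_0=\zeta'(t_0)$ is orthogonal to $\zeta(t_0)$. Choose a smooth function $\beta\ge0$, supported in a small ball around $\xi_0$, with $\beta(\xi_0)>0$. Shrink $I$ around $t_0$ so that
$$\xi\cdot\zeta'(t)\ge c>0\qquad\text{for }\xi\in\operatorname{supp}\beta,\ t\in I.$$
Define
$$h(x)=\int_K\int_{\zeta(t)^\perp}\beta(\xi)e^{ix\cdot\xi}\,d\mathcal H^{d-1}(\xi)\,dt.$$
Then $h(0)>0$. The inner integral decreases faster than any power of $\operatorname{dist}(x,\mathbb R\zeta(t))$, uniformly in $t$. Hence $h$ is an obstruction along $Z$.

The measure $(2\pi)^{-d}\widehat h$ is the weak limit, as $\varepsilon\to0$, of the functions
$$\frac{\beta(\xi)}{2\varepsilon}\,\big|\{t\in K:|\xi\cdot\zeta(t)|<\varepsilon\}\big|\le\frac{\beta(\xi)}c.$$
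So $\widehat h$ is a bounded function with compact support, and $h\in L^2$. By Proposition 4.3, $Z$ is not removable. ∎

**Remark 5.6.** In Cases I, II and IV, the obstruction belongs to $L^2$, so its spectrum has positive measure. In Case III, its spectrum contains segments of infinitely many lines through the origin of the plane. A real-analytic function vanishing on either kind of set is identically zero. By Proposition 4.3, for each of the Lipschitz exponents constructed in these proofs, the only compactly supported function that shallow networks approximate is $0$.
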